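# Quantifying and Minimizing the Cost of Gradient Inconsistency in Data Parallel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Silent corruption during gradient aggregation gives each worker a different copy of the averaged gradient. Tang et al. (2026) repair the resulting divergence with $R$ exact synchronizations in $T$ iterations. For $\mu$-strongly convex objectives with condition number $\kappa$, their bound contains a divergence term $\kappa\sigma^2/(\mu TR)$, where $\sigma^2$ is the corruption variance. We introduce `MixSync`, which keeps the same communication pattern and reduces this term to
$$\frac{e^{-cR/\sqrt\kappa}}{\mu T}\min\Big\{\sigma_g^2,\ \sigma\sigma_g,\ \frac{\kappa\sigma^2}{R^2}\Big\},$$
where $\sigma_g^2$ is the sampling variance. The other two terms of their bound also improve. We complement this with lower bounds for randomized, nonlinear methods with adaptive synchronization. For smooth convex objectives, we obtain the minimax error up to universal constants. For strongly convex objectives with locally applied weight decay, our noise terms are optimal up to constants, including the one in the exponent.

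## 1. Introduction

Data parallel training keeps its replicas equal by giving all of them the same averaged gradient. A silent hardware or network fault breaks this agreement without stopping the job. The replicas then drift apart, and each computes gradients at a point that the others do not hold.

Tang et al. (2026) model such faults as worker-specific additive noise. Their method, `PAFT`, runs SGD on $M$ workers and averages the parameters exactly every $H=T/R$ iterations. Let $B$ bound the initial distance to the optimum. For $T\ge\max\{16\kappa,H\}$, their main result (Theorem 4.3 there) is an error bound of order
$$\mu B^2\frac{(\kappa+H)^3}{T^3}+\frac{\sigma_g^2+\sigma^2}{\mu MT}+\frac{\kappa\sigma^2}{\mu TR}.\tag{1}$$
One could instead discard the corrupted aggregates and rely on the exact rounds alone. Woodworth et al. (2021) show that one then cannot do much better than a single worker or $R$ large-batch steps. This leaves the following question.

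*How much can training gain from corrupted aggregates when exact synchronization is scarce?*

Our answer involves two effective variances,
$$W=\min\{\sigma_g^2,\ \sigma\sigma_g\},\qquad V=\min\{W,\ \kappa\sigma^2/R^2\}.$$
The contributions are as follows.

- We design `MixSync` and prove an error bound of order
$$\mu B^2e^{-cT/(H+\sqrt\kappa)}+\frac{\sigma_g^2}{\mu MT}+e^{-cR/\sqrt\kappa}\frac{V}{\mu T}.\tag{2}$$
Each term improves its counterpart in (1). We need neither bounded gradients nor Gaussian or independent corruptions.

- For $L$-smooth convex objectives, we show that the minimax error is of order
$$\mathcal R=\min\Big\{LB^2,\ \frac{LB^2}{T^2}+\frac{\sigma_gB}{\sqrt{MT}}+\mathcal D\Big\},\tag{3}$$
where
$$\mathcal D=\min\Big\{\frac{LB^2}{R^2},\ B\sqrt{\frac WT},\ \Big(\frac{L\sigma^2B^4}{TR^2}\Big)^{1/3}\Big\}.$$

- We construct objectives on which the noise stored in a replica blocks further progress. They show that both the product $\sigma\sigma_g$ and the dependence $\sigma^2/R^2$ are intrinsic to the problem.

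All proofs are in Appendix A.

## 2. Preliminaries

We minimize
$$F(\theta)=f(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad\theta\in\mathbb R^d,$$
where $F$ is $L$-smooth and $\mu$-strongly convex, and $0\le\lambda\le\mu$. The weight decay $\lambda$ is known and is applied locally. The setting of Tang et al. is $\lambda=0$.

Training starts at the origin, and some minimizer satisfies $\|\theta^*\|\le B$. We assume $M\ge2$, $T=RH$ with positive integers $R,H$, and $\sigma,\sigma_g>0$. When $\mu>0$, we put $\kappa=L/\mu$. The letters $c,C$ denote positive universal constants.

**Corrupted Aggregation.** In iteration $t$, worker $m$ chooses a query point $x_t^m$ and computes a stochastic gradient $g_t^m$ of $f$ there.

**Definition 2.1** (Inconsistent gradient; Tang et al., 2026). *Worker $m$ receives*
$$\tilde g_t^m=\frac1M\sum_{k=1}^Mg_t^k+\epsilon_t^m.$$

**Assumption 2.2.** *Given the past and the queries, the $g_t^m$ are independent, have means $\nabla f(x_t^m)$, and satisfy $\mathbb E\|g_t^m-\nabla f(x_t^m)\|^2\le\sigma_g^2$. Given these gradients as well, $\mathbb E\epsilon_t^m=0$ and $\mathbb E\|\epsilon_t^m\|^2\le\sigma^2$.*

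As in the proofs of Tang et al., the workers share one objective and $\sigma^2$ is a total variance. Only stochastic gradients enter the aggregation, so a method cannot suppress corruption by rescaling its messages.

**Definition 2.3** (Training method). *A method synchronizes at most $R$ times, possibly adaptively, and forms its output $\hat\theta$ at the last synchronization. A synchronization shares all observations exactly. Each query is a measurable function of a common random seed, the schedule so far, the shared observations, and the worker's own earlier $g$ and $\tilde g$. For fixed numerical parameters, the second moments of the queries and output must be bounded uniformly over instances and dimensions.*

The moment bound may be arbitrarily large. By smoothness, every linear recursion with dimension-independent scalar coefficients satisfies it, including ours. We write $\mathcal E^*$ for the infimum over methods of the worst-case value of $\mathbb EF(\hat\theta)-F^*$. The worst case ranges over dimensions, objectives and noises satisfying the conditions above.

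## 3. Analysis of the Unavoidable Error

A worker that follows the aggregate also absorbs its corruption. It can try to remove that corruption using its own gradients, but these are noisy too. We build an objective that exploits both facts.

### 3.1. Divergence Blocks Progress

For $\gamma,\ell,\tau>0$, a scalar $a$ and a vector $y$, define
$$\psi(a,y)=\max_{p\ge0,\ p+\|q\|\le\gamma}\Big\{pa+\langle q,y\rangle-\tau(p+\|q\|)-\frac{(p+\|q\|)^2+p^2+\|q\|^2}{4\ell}\Big\}.$$

**Lemma 3.1** (Gate). *The function $\psi$ is nonnegative, convex and $2\ell$-smooth. Its gradient $(p,q)$ has the following properties.*

*(a) $0\le p\le\gamma$, $\|q\|\le\gamma$, and $q=\nu y$ for some $\nu\in[0,\ell]$.*

*(b) $p=0$ if $a\le(\|y\|+\tau)/2$.*

*(c) $(p,q)=0$ if $a\le\tau$ and $\|y\|\le\tau$.*

Let $z=(s_1,y_1,\dots,s_N,y_N)$, with $s_j\in\mathbb R$, $y_j\in\mathbb R^{n^j}$ and $s_{N+1}=0$. For $\Gamma\ge2$, put
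$$h(z)=-\gamma s_1+\sum_{j=1}^N\psi(s_j-s_{j+1},\Gamma y_j).\tag{4}$$
The linear map from $z$ to the arguments of $\psi$ has norm at most $\Gamma$. Hence $h$ is convex and $2\ell\Gamma^2$-smooth.

**Lemma 3.2** (Blocked progress). *Let $N>2R$, and suppose that $h+\frac\lambda2\|\cdot\|^2$ satisfies the conditions on $F$ in Section 2. Suppose also that*
$$\gamma^2H\le c_0\min\{\sigma_g^2/\Gamma^2,\ \sigma^2\Gamma^2\},\qquad c_0=1200^{-2}.\tag{5}$$
*For every method there exist $n$, a matrix $U$ with orthonormal columns, and conditionally Gaussian noises satisfying Assumption 2.2, such that the following holds on $f(x)=h(U^\top x)$. With probability at least $1/2$,*
$$|s_j(U^\top\hat\theta)|\le\tau/2\quad\text{for all }j>2R.$$

**Remark.** By Lemma 3.1(b), a query reveals the direction $s_{j+1}$ only if it advances $s_j$ while keeping $y_j$ small. The bound $\sigma^2\Gamma^2$ in (5) ensures that following the aggregate puts too much noise into $y_j$. The bound $\sigma_g^2/\Gamma^2$ ensures that local gradients cannot remove this noise. The two bounds meet at $\sigma\sigma_g$.

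### 3.2. Lower Bounds for Noised Training

**Theorem 3.3** (Unavoidable error).

*(i) If $\mu=\lambda=0$, then $\mathcal E^*\ge c\,\mathcal R$.*

*(ii) If $\lambda=\mu>0$ and $\kappa\ge64$, then*
$$\mathcal E^*\ge c\min\Big\{\mu B^2,\frac{\sigma_g^2}{\mu MT}\Big\}+c\,e^{-CR/\sqrt\kappa}\min\Big\{\mu B^2,\frac V{\mu T}\Big\}.$$

**Remark.** Neither $\mathcal D$ nor $V$ depends on $M$, so adding workers does not remove the cost of inconsistency. The theorem also covers adaptive synchronization schedules.

## 4. Synchronization with Mixed Gradients

`MixSync` is built on the accelerated stochastic method of Lan (2012). We first analyze one stage (Section 4.1), then combine stages (Section 4.2), and finally choose the synchronization frequency (Section 4.3).

---

**Algorithm 1** One stage of `MixSync`

**Input:** common point $\theta_0$, length $n$, stepsize $\eta\le1/(4L)$, weight $\beta\in[0,1]$.

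Put $a_t=\eta t$, $A_t=\eta t(t+1)/2$ and $\theta_0^m=z_0^m=\theta_0$. For $t=1,\dots,n$, each worker $m$ does the following.

1. Set $x_t^m=(A_{t-1}\theta_{t-1}^m+a_tz_{t-1}^m)/A_t$.
2. Compute $g_t^m$ at $x_t^m$ and receive $\tilde g_t^m$.
3. Set $z_t^m=z_{t-1}^m-a_t\big[(1-\beta)\tilde g_t^m+\beta g_t^m+\lambda x_t^m\big]$.
4. Set $\theta_t^m=(A_{t-1}\theta_{t-1}^m+a_tz_t^m)/A_t$.
5. If $H$ divides $t$, replace $\theta_t^m$ and $z_t^m$ by their averages over workers.

**Output:** $\bar\theta_n=\frac1M\sum_m\theta_n^m$.

---

We use three modes.

- The **mixed mode** takes $\beta=\sigma/(\sigma+\sigma_g)$.
- The **aggregate mode** takes $\beta=0$.
- The **batch mode** is minibatch accelerated SGD (Cotter et al., 2011). The workers hold a common query for $H$ iterations and average their own gradients at a synchronization. This average replaces the mixture in line 3, and $n$ counts synchronizations.

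### 4.1. Controlling Model Divergence

Bars denote averages over workers.

**Lemma 4.1** (Divergence of the queries). *In the aggregate mode, let $K_t^2=2H\sigma^2a_t^2$. Then*
$$\frac1M\sum_m\mathbb E\|z_t^m-\bar z_t\|^2\le K_t^2,\qquad\frac1M\sum_m\mathbb E\|x_t^m-\bar x_t\|^2\le\Big(\frac{Ha_t}{A_t}\Big)^2K_t^2.$$

**Remark.** The points $z_t^m$ drift as the parameters of `PAFT` do. Gradients, however, are computed at $x_t^m$, where the root-mean-square bound gains the factor $Ha_t/A_t=2H/(t+1)$. This is what turns $1/R$ into $1/R^2$.

**Lemma 4.2** (One stage). *Algorithm 1 satisfies*
$$\mathbb EF(\bar\theta_n)-F^*\le\frac{\|\theta_0-\theta^*\|^2}{\eta n^2}+\eta n\Sigma,$$
*where*
$$\Sigma=\begin{cases}\sigma_g^2/M+2W&\text{in the mixed mode},\\ \sigma_g^2/M+\sigma^2(1+12L\eta H^2)&\text{in the aggregate mode},\\ \sigma_g^2/(MH)&\text{in the batch mode}.\end{cases}$$

**Remark.** The mixed bound does not involve $H$. A worker's own gradient pulls its replica back toward the others. The resulting variance cost is at most $\beta\sigma_g^2+(1-\beta)^2\sigma^2/\beta$, and our choice of $\beta$ balances the two terms.

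### 4.2. Convergence Analysis

**Theorem 4.3** (Strongly convex objectives). *Let $\mu>0$, $0\le\lambda\le\mu$ and $T\ge32\sqrt\kappa$. Under Assumption 2.2, `MixSync` with the stage schedule of Appendix A.6 uses at most $T$ iterations and $R$ synchronizations, and*
$$\mathbb EF(\hat\theta)-F^*\le C\Big[\mu B^2e^{-cT/(H+\sqrt\kappa)}+\frac{\sigma_g^2}{\mu MT}+\frac{e^{-cR/\sqrt\kappa}}{\mu T}\min\Big\{\sigma_g^2,\ \sigma\sigma_g,\ \frac{\kappa\sigma^2}{R^2}\Big\}\Big].$$

**Remark.** Since $e^{-cx}\le Cx^{-3}$, the first term is at most a constant times the first term of (1). The second term no longer contains $\sigma$. The third is smaller than the last term of (1) by a factor of at least $R$, and it stays bounded as $\kappa$ or $\sigma$ grows. For example, take $\sigma=\sigma_g/M$, $\kappa=M^3$ and $R=M$. The noise terms in (1) are then of order $\sigma_g^2/(\mu T)$, while ours are of order $\sigma_g^2/(\mu MT)$.

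**Theorem 4.4** (Minimax error for convex objectives). *If $\mu=\lambda=0$, then $c\,\mathcal R\le\mathcal E^*\le C\,\mathcal R$. The upper bound is attained by one stage of `MixSync` or by returning the initial point.*

**Remark.** Let $R=1$ and $\sigma\le\sigma_g/M$. The error is $O(LB^2/T^2+\sigma_gB/\sqrt{MT})$, as with perfect communication in every iteration. For large $T$, any method that discards the aggregates has worst-case error $\Omega(\sigma_gB/\sqrt T)$ (Woodworth et al., 2021, Theorem 1).

### 4.3. Choosing the Synchronization Frequency

**Corollary 4.5.** *The last term in Theorem 4.3 is $O(\sigma_g^2/(\mu MT))$ for every $R$ if $\sigma\le\sigma_g/M$. For arbitrary $\sigma$, the same holds once*
$$R\ge C\sqrt\kappa\,\log\big(1+\sqrt M\min\{1,\sigma/\sigma_g\}\big).$$

**Remark.** The same conclusion for the last term of (1) requires $R\gtrsim\kappa M\sigma^2/\sigma_g^2$.

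## 5. Related Works

**Noisy Aggregation.** The closest work is Tang et al. (2026), whose proof adapts the Local SGD analysis of Stich (2019). Zhang & Mou (2025) also combine noisy gradient broadcasts with exact synchronization. They send scale information reliably in every iteration and require the stepsizes between synchronizations to sum to at most $1/(2L)$. Amiri et al. (2020) and Wei & Shen (2021) study noisy downlinks with power control. These works allow the transmitted signal to be designed, while Definition 2.1 fixes it.

**Intermittent Communication.** Without an aggregation channel, Woodworth et al. (2021) determine the convex minimax error up to a factor $\log^2M$. In place of $\mathcal D$, their upper bound has $\min\{LB^2/R^2,\sigma_gB/\sqrt T\}$. Our subject is the regime $\sigma<\sigma_g$, where the channel can improve on that rate. Yuan & Ma (2020) accelerate Local SGD while averaging two sequences, as Algorithm 1 does. Our restart schedule follows the multistage idea of Ghadimi & Lan (2013).

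**Mixing Local and Shared Information.** Weighting a local gradient against those of collaborators appears in personalized learning (Chayti et al., 2021). Our analysis of the mixed mode uses a norm that weights the mean and the deviations differently. That norm comes from multitask learning (Evgeniou & Pontil, 2004; Cesa-Bianchi et al., 2021).

**Lower Bound Techniques.** Chain objectives and smoothing by conjugation follow Nesterov (2004; 2005). Chains with bounded slopes appear in Woodworth et al. (2021), and the use of random rotations follows Woodworth & Srebro (2016). We add the gate and an argument that workers cannot cancel one another's corruption through the aggregate.

## 6. Limitations

**Scope of the Upper Bounds.** The guarantees concern a new update rule, whose synchronizations average two vectors instead of one. Tuning requires the problem parameters. We assume convexity, a shared objective and mean-zero corruption, and we report no experiments.

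**Scope of the Lower Bounds.** The hard instances have very high dimension, and their Gaussian covariances depend on the vector being perturbed. We do not claim optimality for a fixed isotropic covariance. Theorem 3.3(ii) assumes $\lambda=\mu$: if the quadratic term passes through the aggregation, workers can signal through it and our argument does not apply. We also do not claim that the first term of (2) is optimal.

## 7. Conclusion

Corrupted aggregates are more useful than the bound for `PAFT` suggests. Local gradients limit their cost to $\sigma\sigma_g$, and averaged query points make the divergence term decay quadratically in the number of synchronizations. For smooth convex objectives, these two mechanisms and large batches together attain the minimax error.

# Appendix

## A. Proof

Sections A.1–A.3 use the notation of Section 3. Sections A.4–A.6 use that of Section 4 and can be read independently.

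### A.1. The Gate

**Proof of Lemma 3.1.** The function $\psi$ is the conjugate of a closed, $1/(2\ell)$-strongly convex function. It is therefore convex and $2\ell$-smooth, and its gradient is the unique maximizer. The feasible point $(0,0)$ gives $\psi\ge0$.

The maximizing $q$ is aligned with $y$. Put $b=\|y\|$ and $u=\|q\|$. The maximized expression has partial derivatives
$$\partial_p=a-\tau-\frac{2p+u}{2\ell},\qquad\partial_u=b-\tau-\frac{p+2u}{2\ell}.$$
If $u>0$, optimality gives $\partial_u\ge0$. Hence $u\le\ell(b-\tau)_+$ in all cases. If $p>0$, then $\partial_p\ge0$, so $a>\tau$. This proves (a) and (c).

If $p>0$, moving mass from $p$ to $u$ is feasible, so $\partial_p\ge\partial_u$. Thus
$$a>b-\frac u{2\ell}\ge b-\frac{(b-\tau)_+}2.$$
For $b\ge\tau$ this says $a>(b+\tau)/2$. For $b<\tau$ the same inequality follows from $a>\tau$. This proves (b). $\square$

### A.2. Blocked Progress

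**Proof of Lemma 3.2.** Replacing $\sigma$ by $\min\{\sigma,\sigma_g\}$ preserves (5) and gives admissible noise. We therefore assume $\sigma\le\sigma_g$.

**Step 1: the noises.** Let $Z_j$ be the span of the first $j$ blocks $(s_i,y_i)$, with $Z_0=\{0\}$. Put $D_j=\dim Z_j$ and $D=D_N$. The *level* of a vector is the least $j\ge1$ such that it lies in $Z_j$.

Draw $U\in\mathbb R^{d\times D}$ uniformly among matrices with orthonormal columns. For all $t,m,j$, independently draw
$$\xi_{t,j}^m\sim\mathcal N(0,\sigma_g^2I_{Z_j}/D_j),\qquad\zeta_{t,j}^m\sim\mathcal N(0,\sigma^2I_{Z_j}/D_j).$$
With $z_t^m=U^\top x_t^m$, define the *hidden vectors*
$$v_t^m=\nabla h(z_t^m)+\xi_{t,j}^m,\qquad\tilde v_t^m=\bar v_t+\zeta_{t,j'}^m,$$
where $j$ is the level of $\nabla h(z_t^m)$ and $j'$ is the level of $\bar v_t=\frac1M\sum_kv_t^k$. The worker observes $g_t^m=Uv_t^m$ and $\tilde g_t^m=U\tilde v_t^m$. Definition 2.1 and Assumption 2.2 hold.

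Let $\mathcal B$ be the event that, for every $j$:

- the $s_j$-coordinates of all $\xi_{t,j}^m$ and $\zeta_{t,j}^m$ have absolute value at most $\gamma$;
- the matrix with the $2MT$ columns $y_j(\xi_{t,j}^m)/\sigma_g$ and $y_j(\zeta_{t,j}^m)/\sigma$ has all $2MT$ singular values in $[1/2,2]$.

As $n\to\infty$, we have $n^j/D_j\to1$. The Gram matrices therefore tend to the identity in probability, and the $s_j$-coordinates tend to zero. Fix $n$ such that $\Pr(\mathcal B)\ge0.9$.

**Step 2: queries stay near the observed span.** By Definition 2.3 and Markov's inequality, there is a radius $\rho$, independent of $d$, such that all queries and the output have norm at most $\rho$ with probability at least $0.9$.

For a query or output $X$, let $S$ be the span of the hidden vectors whose images are available when $X$ is formed. Fix $\varepsilon>0$, and call $X$ *bad* if
$$\|X\|\le\rho\quad\text{and}\quad\operatorname{dist}(U^\top X,S)>\varepsilon.$$
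We claim that the probability of any bad $X$ tends to zero as $d\to\infty$.

Consider the transcript $(v_t^m,\tilde v_t^m-\bar v_t)_{t,m}$, in order of generation. Given $U$, the seed and the earlier entries, each entry is Gaussian on some $Z_j$. Its covariance belongs to a fixed finite list. Its mean lies in $Z_j$ and is bounded, because $\nabla h$ is bounded.

Since $\|v-b\|^2\ge\frac12\|v\|^2-\|b\|^2$, such a law is at most a constant times the centered Gaussian law with twice the covariance. Take a mixture over the finite list and then a product over entries. Given $U$ and the seed, the law of the transcript is then at most $C_*\pi$, where neither the constant $C_*$ nor the probability measure $\pi$ depends on $d$, $U$ or the seed.

It thus suffices to bound the bad events when the transcript has law $\pi$ and is independent of $U$ and the seed. Fix the transcript, the seed and one of the at most $2^T$ schedules. Then $S$ is fixed, and $X$ depends on $U$ only through $U|_S$. Given $U|_S$, the image $Ue$ of a unit vector $e\perp S$ is uniform on the unit sphere of $(US)^\perp$. Summing over an orthonormal basis of $S^\perp$ gives
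$$\mathbb E\big[\mathbf 1_{\|X\|\le\rho}\operatorname{dist}(U^\top X,S)^2\big]\le\frac{D\rho^2}{d-D}.$$
By Markov's inequality and a union bound, the true probability of a bad $X$ is at most
$$\frac{C_*2^T(MT+1)D\rho^2}{(d-D)\varepsilon^2}.$$
This proves the claim.

Define
$$e_1=0,\qquad e_{t+1}=e_t+\ell\Gamma^2\big(\varepsilon+200\sqrt H\rho\,e_t/\sigma\big).$$
Each $e_t$ is proportional to $\varepsilon$. Choose $\varepsilon$ so that
$$e_H\le\frac{\sigma}{8\sqrt H},\qquad(4+\Gamma)\varepsilon\le\tau.\tag{6}$$
Then choose $d$ so that a bad $X$ has probability at most $0.1$. With probability at least $0.7$, the event $\mathcal B$ holds, all norms are at most $\rho$, and no $X$ is bad. The remaining steps are deterministic on this event.

**Step 3: the induction hypothesis.** Cut time after every synchronization and every multiple of $H$. This gives at most $2R$ phases, each of length at most $H$. We prove that all hidden vectors of phase $r$ lie in $Z_r$.

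Assume this for earlier phases, and number the iterations of phase $r$ from $1$. Abbreviate the $y_r$-components by
$$w_i^k=y_r(v_i^k),\quad\tilde w_i^k=y_r(\tilde v_i^k),\quad\xi_i^k=y_r(\xi_{i,r}^k),\quad\zeta_i^k=y_r(\zeta_{i,r}^k).$$
For each worker $m$, put
$$O_t^m=\operatorname{span}\{w_i^m,\ \xi_i^k,\ \zeta_i^k:\ i<t,\ k\ne m\}.$$
We prove the following by induction on $t$, for all $i<t$ and all workers $k,m$:
$$\nabla h(z_i^k)\in Z_r,\qquad\operatorname{dist}(w_i^k,O_t^m)\le e_t.\tag{7}$$
There is nothing to prove for $t=1$. Assume (7) for some $t\le H$.

Call a hidden vector of this phase *fresh* if its noise has index $r$. The other vectors generated so far lie in $Z_{r-1}$. Fresh vectors satisfy
$$w_i^k=b_i^k+\xi_i^k,\qquad\tilde w_i^k=\bar w_i+\zeta_i^k.$$
By Lemma 3.1(a), $\|b_i^k\|\le\Gamma\gamma$, and $b_i^k$ equals $y_r(z_i^k)$ times a scalar in $[0,\ell\Gamma^2]$.

Let $p_j$ be the derivative of the $j$th copy of $\psi$ in its scalar argument, and put $p_0=\gamma$. Then $\partial_{s_j}h=p_j-p_{j-1}\in[-\gamma,\gamma]$. Hence every fresh vector has $s_r$-coordinate at most $3\gamma$ in absolute value.

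**Step 4: a worker cannot cancel its noise.** Fix $m$ and let
$$w=\sum_{i<t}\alpha_iw_i^m+\sum_{i<t}\alpha_i'\tilde w_i^m,$$
with coefficients supported on fresh vectors. We show that
$$\|\alpha\|_1+\|\alpha'\|_1\le200\sqrt H\,\|w\|/\sigma.\tag{8}$$

Condition (5) gives $\Gamma\gamma\sqrt H\le\sigma_g/4$. Let $\chi$ be any coefficient vector supported on the fresh $v_i^m$. Let $o$ be any linear combination of the $\xi_i^k,\zeta_i^k$ with $k\ne m$. On $\mathcal B$,
$$\Big\|\sum_i\chi_iw_i^m+\sum_i\alpha_i'\zeta_i^m+o\Big\|\ge\frac12\sqrt{\sigma_g^2\|\chi\|^2+\sigma^2\|\alpha'\|^2}-\frac{\sigma_g}4\|\chi\|.\tag{9}$$
The right side is at least $\sigma\|\alpha'\|/4$. Thus $\sum_i\alpha_i'\zeta_i^m$ is at least this far from $O_t^m$. By (7), each $\bar w_i$ is within $e_t$ of $O_t^m$. Using (6), we get
$$\|w\|\ge\operatorname{dist}(w,O_t^m)\ge\Big(\frac\sigma4-\sqrt He_t\Big)\|\alpha'\|\ge\frac\sigma8\|\alpha'\|.$$

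Next, (9) with only its first sum gives $\|\sum_i\alpha_iw_i^m\|\ge\sigma_g\|\alpha\|/4$. The upper bound on the singular values gives
$$\Big\|\sum_i\alpha_i'\tilde w_i^m\Big\|\le\Big(\frac{\sigma_g}4+2\sigma_g+2\sigma\Big)\|\alpha'\|\le5\sigma_g\|\alpha'\|.$$
Therefore $\|\alpha\|\le4\|w\|/\sigma_g+20\|\alpha'\|\le164\|w\|/\sigma$. The Cauchy–Schwarz inequality now yields (8).

**Step 5: completing the induction.** Let $\hat z$ be the projection of $z_t^m$ onto its observed span $S$. Then $\|\hat z\|\le\rho$, $\|z_t^m-\hat z\|\le\varepsilon$ and $\hat z\in Z_r$.

There is no synchronization inside a phase. Hence only worker $m$'s own fresh vectors contribute to block $r$ of $\hat z$. Put $w=y_r(\hat z)$. By (8) and (5),
$$|s_r(\hat z)|\le600\gamma\sqrt H\,\|w\|/\sigma\le\Gamma\|w\|/2.$$
By (6), the coordinates of $z_t^m$ therefore satisfy
$$s_r-s_{r+1}\le\frac\Gamma2(\|y_r\|+\varepsilon)+2\varepsilon\le\frac{\|\Gamma y_r\|+\tau}2.$$
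Lemma 3.1(b) gives $p_r=0$. For $j>r$, we have $s_j-s_{j+1}\le2\varepsilon\le\tau$ and $\|\Gamma y_j\|\le\tau$. By Lemma 3.1(c), these later terms have zero gradient. Thus $\nabla h(z_t^m)\in Z_r$ for every $m$.

For the second part of (7), note that $w_t^m\in O_{t+1}^m$ by definition. Let $k\ne m$. Each earlier $w_i^k$ and $\tilde w_i^k$ is within $e_t$ of $O_t^m$. Applying (8) to worker $k$ gives
$$\operatorname{dist}(y_r(z_t^k),O_t^m)\le\varepsilon+200\sqrt H\rho\,e_t/\sigma.$$
The vector $w_t^k$ is either zero or $b_t^k+\xi_t^k$, and $\xi_t^k\in O_{t+1}^m$. Its distance to $O_{t+1}^m$ is therefore at most $\ell\Gamma^2$ times the last bound, which is at most $e_{t+1}$. This proves (7) for $t+1$.

All gradients of phase $r$ thus lie in $Z_r$, and by construction so do all its hidden vectors. Consequently $U^\top\hat\theta$ is within $\varepsilon\le\tau/2$ of $Z_{2R}$. The probability $0.7$ is an average over $U$, so some fixed $U$ has the required property. $\square$

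### A.3. Lower Bounds for Noised Training

**Proof of Theorem 3.3.** Put $c_1=c_0/32$. Given $\Gamma_{\max}\ge2$, let $\Gamma^2$ be the point of $[4,\Gamma_{\max}^2]$ nearest to $\sigma_g/\sigma$. Checking the three possible positions of $\sigma_g/\sigma$ gives
$$\min\{\sigma_g^2/\Gamma^2,\ \sigma^2\Gamma^2\}\ge\min\{W/4,\ \sigma^2\Gamma_{\max}^2\}.\tag{10}$$

**Part (i).** We use Theorem 1 of Woodworth et al. (2021) with one query per round. It states that, for $M\ge2$, every randomized method with $T$ rounds of $M$ stochastic gradients and exact communication has worst-case error at least
$$c\big(LB^2/T^2+\min\{\sigma_gB/\sqrt{MT},\ LB^2\}\big)$$
on our convex class. It applies here because $\epsilon_t^m=0$ is admissible. It remains to prove $\mathcal E^*\ge c\mathcal D$.

Choose
$$N=4R,\quad\gamma=\frac{c_1\sqrt R\,\mathcal D}B,\quad\ell=\frac{16c_1R^2\mathcal D}{B^2},\quad\tau=\frac\gamma\ell,\quad\Gamma_{\max}^2=\frac L{2\ell}.$$
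Then $h$ is $L$-smooth. Since $\mathcal D\le LB^2/R^2$, we have $\Gamma_{\max}\ge2$. The other two bounds on $\mathcal D$ give
$$\gamma^2H=c_1^2T\mathcal D^2/B^2\le c_1^2\min\{W,\ 32c_1\sigma^2\Gamma_{\max}^2\}.$$
Together with (10), this proves (5).

Write $a_j=s_j-s_{j+1}$, so that $h=\sum_j[\psi(a_j,\Gamma y_j)-\gamma a_j]$. Taking $(p,q)=(\gamma,0)$ shows that each summand is at least $-\gamma\tau-\gamma^2/(2\ell)$. Equality holds at $a_j=2\gamma/\ell$ and $y_j=0$. Hence $h$ has a minimizer of norm at most $2N^{3/2}\gamma/\ell=B$.

On the event of Lemma 3.2, we have $a_j\le\tau$ for $j>2R$. Since $\psi\ge0$, each of these $2R$ summands is at least $-\gamma\tau$. The error on this event is therefore at least $R\gamma^2/\ell=c_1\mathcal D/16$.

**Part (ii).** For the first term, take $f(\theta)=\pm b\theta$ on $\mathbb R$, with $b=\min\{\mu B,\sigma_g/(2\sqrt{MT})\}$. Use $\mathcal N(0,\sigma_g^2)$ sampling noise and no corruption. The two observation laws have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Under one of them, $\hat\theta\theta^*\le0$ with probability at least $1/4$. This costs at least $b^2/(2\mu)$.

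For the second term, put
$$k=\min\{2R,\sqrt\kappa/4\}\ge2,\qquad\omega=1-1/k,\qquad Y=\min\{\mu^2B^2,V/T\},$$
and choose
$$\gamma^2=c_1kY,\qquad\ell=\mu k(k-1),\qquad\Gamma_{\max}^2=\frac\kappa{4k^2}\ge\max\Big\{4,\frac\kappa{16R^2}\Big\}.$$
Then $2\ell\Gamma^2+\mu\le L$. Moreover $\gamma^2H\le2c_1V=c_0V/16$, so (10) gives (5).

Let $\phi(a)=\max_{0\le p\le\gamma}\{pa-p^2/(2\ell)\}$. On square-summable sequences, define the continuous, $\mu$-strongly convex function
$$J(s)=-\gamma s_1+\sum_{j\ge1}\phi(s_j-s_{j+1})+\frac\mu2\|s\|^2.$$
Put $s_j^\circ=\gamma\omega^{j-1}/(\mu k)$. Then $\phi'(s_j^\circ-s_{j+1}^\circ)=\gamma\omega^j$, so $\nabla J(s^\circ)=0$. Also,
$$\|s^\circ\|^2=\frac{c_1Y}{\mu^2(1+\omega)}\le c_1B^2.$$

We have $\psi(a,y)\ge\psi(a,0)$ and $\phi(a)-\gamma\tau\le\psi(a,0)\le\phi(a)$. Let $s$ be the scalar coordinates of $U^\top x$, padded with zeros. Then $F(x)\ge J(s)-N\gamma\tau$. Similarly $F^*\le J(s^\circ_{\le N})$, where $s^\circ_{\le N}$ is the truncation of $s^\circ$. Hence
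$$F(x)-F^*\ge\frac\mu2\|s-s^\circ\|^2-\delta,\qquad\delta=J(s^\circ_{\le N})-J(s^\circ)+N\gamma\tau.\tag{11}$$
By choosing $N$ large and then $\tau$ small, we make both $\delta$ and $\sqrt N\tau$ as small as we wish.

The minimizer of $F$ lies in the range of $U$ and has all $y_j=0$. By (11), its norm is at most $\|s^\circ\|+\sqrt{2\delta/\mu}\le B$. Lemma 3.2 therefore applies. On its event, the output satisfies
$$\|s-s^\circ\|\ge\omega^{2R}\|s^\circ\|-\sqrt N\tau.$$
By (11), the expected error is at least $c\,\omega^{4R}Y/\mu$. Finally $\omega^k\ge1/4$, so $\omega^{4R}\ge4^{-2-16R/\sqrt\kappa}$. The maximum of our two lower bounds is at least half their sum. $\square$

### A.4. An Energy Inequality

We record the standard estimate behind Lan's method. Let $\Phi$ be convex and $L$-smooth on a Euclidean space, and fix a point $b$. Let $x_t$ and $\theta_t$ be formed as in lines 1 and 4 of Algorithm 1. Put $G_t=A_t(\Phi(\theta_t)-\Phi(b))$.

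We have $\theta_t-x_t=(a_t/A_t)(z_t-z_{t-1})$ and $a_t^2/A_t\le2\eta$. Apply smoothness between $x_t$ and $\theta_t$. Then apply convexity from $x_t$ to $\theta_{t-1}$ and to $b$, with weights $A_{t-1}$ and $a_t$. For any $z_t$, this gives
$$G_t-G_{t-1}\le a_t\langle\nabla\Phi(x_t),z_t-b\rangle+L\eta\|z_t-z_{t-1}\|^2.\tag{12}$$

If $z'=z-a(u+e)$, expanding squares and using Young's inequality gives
$$a\langle u,z'-b\rangle+\tfrac14\|z'-z\|^2\le\tfrac12\|z-b\|^2-\tfrac12\|z'-b\|^2-a\langle e,z-b\rangle+a^2\|e\|^2.\tag{13}$$

Now suppose that $z_t=z_{t-1}-a_t(\nabla\Phi(x_t)+e_t)$, where $e_t$ has conditional mean zero and second moment at most $\Sigma$. Since $L\eta\le1/4$, the energy $E_t=G_t+\frac12\|z_t-b\|^2$ satisfies
$$\mathbb EE_t\le\mathbb EE_{t-1}+a_t^2\Sigma.\tag{14}$$
Summing, and using $\sum_{t\le n}a_t^2/A_n=\eta(2n+1)/3\le\eta n$, we obtain
$$\mathbb E\Phi(\theta_n)-\Phi(b)\le\frac{\|z_0-b\|^2}{\eta n^2}+\eta n\Sigma.\tag{15}$$

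### A.5. Bounded Model Divergence

Stack the workers' vectors, and use the inner product $\langle u,v\rangle=\frac1M\sum_m\langle u^m,v^m\rangle$. Let $\Pi$ replace each component by the average, and let $Q=I-\Pi$. These are orthogonal projections. Identify $\theta^*$ with its $M$ copies. The function $\mathbf F(x)=\frac1M\sum_mF(x^m)$ is convex and $L$-smooth, with gradient $(\nabla F(x^m))_m$.

**Proof of Lemma 4.1.** Between synchronizations,
$$Qz_t=Qz_{t-1}-a_t(\lambda Qx_t+Q\epsilon_t).$$
Thus $(Qx_t,Qz_t,Q\theta_t)$ follows the recursion of Section A.4 with $\Phi=\frac\lambda2\|\cdot\|^2$, $b=0$ and $\Sigma=\sigma^2$.

Let $r<t$ be the last synchronization time, or $0$ if there is none. The energy is zero at time $r$, and $t-r\le H$. Hence (14) gives $\mathbb E\|Qz_i\|^2\le K_t^2$ for $r\le i\le t$, including before any averaging at time $t$. Moreover,
$$A_tQx_t=\sum_{r<i<t}a_iQz_i+a_tQz_{t-1}.$$
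This sum has at most $H$ terms, each with coefficient at most $a_t$. Minkowski's inequality gives the second bound. $\square$

**Proof of Lemma 4.2.** The batch mode is (15) with $\Phi=F$. For the other modes, put $\xi_t^m=g_t^m-\nabla f(x_t^m)$.

*Mixed mode.* Use the Euclidean norm and the function
$$\|u\|_\beta^2=\|\Pi u\|^2+\beta^{-1}\|Qu\|^2,\qquad\Phi(x)=\frac1M\sum_mf(x^m)+\frac\lambda2\|x\|_\beta^2.$$
The function $f$ is convex and $(L-\lambda)$-smooth, and $\|u\|\le\|u\|_\beta$. Hence $\Phi$ is convex and $L$-smooth in this norm. Its gradient in the corresponding inner product is
$$(\Pi+\beta Q)(\nabla f(x^m))_m+\lambda x.$$
Line 3 is therefore a stochastic gradient step on $\Phi$, with error $e_t=(\Pi+\beta Q)\xi_t+(1-\beta)\epsilon_t$. By Assumption 2.2,
$$\mathbb E\|e_t\|_\beta^2\le\frac{\sigma_g^2}M+\beta\sigma_g^2+\frac{(1-\beta)^2}\beta\sigma^2=\frac{\sigma_g^2}M+\frac{2\sigma\sigma_g^2}{\sigma+\sigma_g}\le\frac{\sigma_g^2}M+2W.$$
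Synchronization cannot increase the energy, because
$$\Phi(\Pi\theta)=F(\bar\theta)\le\mathbf F(\theta)\le\Phi(\theta),\qquad\|\Pi z-\theta^*\|_\beta\le\|z-\theta^*\|_\beta.$$
Thus (15) applies with $b=\theta^*$ and proves the claim.

*Aggregate mode.* Use the energy
$$E_t=A_t(\mathbf F(\theta_t)-F^*)+\tfrac12\|\Pi z_t-\theta^*\|^2,$$
which synchronization again cannot increase. Apply (12) to $\mathbf F$ with $b=\theta^*$, and split the right side into its $\Pi$ and $Q$ parts.

For the $\Pi$ part, apply (13) with $u=\Pi\nabla\mathbf F(x_t)$ and $e=\Pi(\xi_t+\epsilon_t)$. This error has conditional mean zero and second moment at most $\sigma_g^2/M+\sigma^2$.

For the $Q$ part, note that $Q\nabla\mathbf F(\Pi x_t)=0$. Hence $\|Q\nabla\mathbf F(x_t)\|\le L\|Qx_t\|$. By Lemma 4.1,
$$\begin{aligned}\mathbb E\big[a_t\langle Q\nabla\mathbf F(x_t),Qz_t\rangle+L\eta\|Q(z_t-z_{t-1})\|^2\big]&\le\Big(\frac{LHa_t^2}{A_t}+4L\eta\Big)K_t^2\\&\le12L\eta H^2\sigma^2a_t^2.\end{aligned}$$
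So (14) holds for this energy with the stated $\Sigma$. Sum as in (15) and use $F(\bar\theta_n)\le\mathbf F(\theta_n)$. $\square$

### A.6. Convergence with `MixSync`

**Proof of Theorem 4.3.** In a stage of length $n\ge16\sqrt\kappa$, take $\eta=64/(\mu n^2)\le1/(4L)$. Suppose that the starting point satisfies $\frac\mu2\mathbb E\|\theta_0-\theta^*\|^2\le\Delta$. By Lemma 4.2, the expected error after the stage is at most
$$\Delta/32+w(n),\qquad w(n)=64\Sigma/(\mu n).$$
By strong convexity, this is a valid $\Delta$ for the next stage. In every mode, $w(n)$ is nonincreasing and $n^3w(n)$ is nondecreasing.

*Restart schedule.* Fix an integer $n_0\ge16\sqrt\kappa$ and a budget $T'\ge n_0$. Put $q=\lfloor T'/n_0\rfloor$. Run $\lfloor q/2\rfloor$ stages of length $n_0$, followed by stages of lengths $n_0,2n_0,\dots,2^Jn_0$. Here $J\ge0$ is the largest integer with $2^{J+1}-1\le\lceil q/2\rceil$.

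The total length is at most $T'$. There are at least $T'/(2n_0)$ stages, and the last has length $n_*\ge T'/8$. The stage $i$ places before the last has length at least $2^{-i}n_*$. The final expected error is therefore at most
$$32^{-T'/(2n_0)}\Delta+\sum_{i\ge0}(8/32)^iw(n_*)\le e^{-T'/n_0}\Delta+700\,w(T').\tag{16}$$

*First part of training.* Take $T'=H\lceil R/2\rceil$ and $n_0=H\lceil16\sqrt\kappa/H\rceil$. Since $T'$ is a multiple of $H$ and $T'\ge T/2\ge16\sqrt\kappa$, we have $T'\ge n_0$. Every stage ends at a scheduled synchronization.

Use whichever of the mixed and aggregate modes has the smaller $w(T')$. With $\Delta=\mu B^2/2$, inequality (16) bounds the expected error by
$$\Delta_1=C\Big[\mu B^2e^{-cT/(H+\sqrt\kappa)}+\frac{\sigma_g^2}{\mu MT}+\frac{\min\{W,\sigma^2(1+\kappa/R^2)\}}{\mu T}\Big].$$

*Second part of training.* There remain $\lfloor R/2\rfloor$ synchronizations. If $\lfloor R/2\rfloor\ge\lceil16\sqrt\kappa\rceil$, run the restart schedule in batch mode with $T'=\lfloor R/2\rfloor$ and $n_0=\lceil16\sqrt\kappa\rceil$. By (16), the expected error is at most
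$$Ce^{-cR/\sqrt\kappa}\Delta_1+C\sigma_g^2/(\mu MT).$$
Otherwise, return the output of the first part. In that case $R\le34\sqrt\kappa$, so the same bound holds.

Finally, $\min\{W,\sigma^2(1+\kappa/R^2)\}\le V(1+R^2/\kappa)$. The factor $1+R^2/\kappa$ is absorbed by halving the constant in $e^{-cR/\sqrt\kappa}$. $\square$

**Proof of Theorem 4.4.** The lower bound is Theorem 3.3(i). For the upper bound, the initial point has error at most $LB^2/2$. Let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ be the three terms defining $\mathcal D$, in order.

In the batch and mixed modes, take $n=R$ and $n=T$, respectively, and $\eta=\min\{1/(4L),B/\sqrt{\Sigma n^3}\}$. Lemma 4.2 gives errors at most
$$C\Big(\frac{\sigma_gB}{\sqrt{MT}}+\mathcal D_1\Big)\quad\text{and}\quad C\Big(\frac{LB^2}{T^2}+\frac{\sigma_gB}{\sqrt{MT}}+\mathcal D_2\Big).$$

In the aggregate mode, take $n=T$ and
$$\eta=\min\Big\{\frac1{4L},\ \frac B{\sqrt{(\sigma_g^2/M+\sigma^2)T^3}},\ \Big(\frac{B^2}{L\sigma^2H^2T^3}\Big)^{1/3}\Big\}.$$
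The error is at most
$$C\Big(\frac{LB^2}{T^2}+\frac{\sigma_gB}{\sqrt{MT}}+\frac{\sigma B}{\sqrt T}+\mathcal D_3\Big).$$
We need this mode only when $\mathcal D_3\le\mathcal D_1$. In that case the identity $\mathcal D_3^3=\mathcal D_1\sigma^2B^2/T$ gives $\sigma B/\sqrt T\le\mathcal D_3$. Choosing the best of the four options proves the theorem. $\square$

**Proof of Corollary 4.5.** The first claim follows from $V\le\sigma\sigma_g$. For the second, put $u=\sqrt M\min\{1,\sigma/\sigma_g\}$, so that
$$MV/\sigma_g^2\le u^2\max\{1,\kappa/R^2\}.$$
If $u\le1$, the hypothesis gives $R\ge\sqrt\kappa\,u$, and the right side is at most $1$. If $u>1$, it gives $R\ge\sqrt\kappa$ and $e^{-cR/\sqrt\kappa}\le u^{-2}$, provided $C$ is large enough. In both cases $e^{-cR/\sqrt\kappa}V\le\sigma_g^2/M$. $\square$
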